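# Minimax Top-$K$ Retrieval Under Token Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, the worst-case error of remote Top-$K$ retrieval when query tokens are repeated and sent over an erasure channel. The query is random, with a law known to the receiver, and each token interacts with fewer than $w$ others in this law and in the similarity scores. For $n\ge2K$ documents, erasure probability $\epsilon$, and an integer budget of $1/R$ copies per token, the minimax error is
$$\Theta\Big(\min\Big\{1,\ \frac nK\sqrt{w\,\epsilon^{1/R}}\Big\}\Big).$$
Uniform repetition with posterior ranking achieves the upper bound for every corpus, vocabulary, and query length. The lower bound uses long queries over a large vocabulary, and holds for every importance-aware allocation chosen without knowledge of the corpus. The main tool is a list version of Peres's noise stability theorem. Returning the $K$ best matches of one randomly completed query does not achieve the factor $1/K$.

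**Index Terms.** Information retrieval, erasure channel, list decoding, noise sensitivity, importance-aware encoding.

## I. Introduction

Retrieval-augmented generation systems usually pass a short list of documents to a language model. When the query reaches the retriever over an unreliable link, the relevant failure is that the correct document drops out of this list. The transmitter has to choose its redundancy without seeing the corpus.

Ghasvarianjahromi, Barr, Yakimenka, and Kliewer [1] studied this setting, extending a two-document analysis [2] and building on importance-aware transmission [3]. They repeat query tokens according to importance and approximate the Top-1 error of TF-IDF retrieval by a Gaussian orthant probability. The approximation is conditional on the query and the corpus, with the number of documents fixed. Their experiments indicate that longer lists reduce the error, but their theory does not cover lists.

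In this paper, we ask how much redundancy makes retrieval reliable for *every* corpus of $n$ documents, and how much of it a list of size $K$ saves. Let $\delta=\epsilon^{1/R}$, and suppose that each token interacts with fewer than $w$ others (Assumption 1). For $n\ge2K$ and integer $1/R$, we show that the minimax query-averaged error has order $\min\{1,(n/K)\sqrt{w\delta}\}$. Thus, up to constants, returning $K$ documents is as good as shrinking the corpus by a factor $K$. Importance scores computed without the corpus improve the worst case by at most a constant factor.

This problem is closely related to noise sensitivity [4]. Peres [5] proved that perturbing a $\delta$ fraction of uniform input bits changes a halfspace with probability $O(\sqrt\delta)$. Kane [6] obtained $O(\sqrt{\delta\log n})$ for an intersection of $n$ halfspaces. Such bounds transfer to product distributions [7] and to Ising models of bounded interaction norm [8]. For independent tokens and additive scores, summing Kane's bound over the documents gives retrieval error $O(n\sqrt{\delta\log n})$. Qin, Yao, Zhao, and Zhou [9] recently used random thinning to bound the sensitivity of a $K$-out-of-$n$ threshold of halfspaces by $O(K\sqrt{\delta\log(n/K)})$. Membership of one document in the top $K$ is a function of this type, but the bound grows with $K$. To our knowledge, no earlier bound gains a factor $K$ from a list.

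Removing the logarithm at $K=1$ takes only a short refinement of Kane's argument. The main contribution is the factor $1/K$, which does not follow from stability of the similarity ranking. Indeed, the $K$ best matches of a randomly completed query can miss the correct document with probability of order $\min\{1,n\sqrt\delta\}$, even for $K=n/2$. Our proof compares the corpus with a random sample of about $n/K$ documents, in the style of Clarkson and Shor [10], and controls near ties in that sample without moment assumptions.

Section II gives the model, and Section III specializes it to TF-IDF and embedding-based retrieval. Section IV proves the upper and lower bounds and discusses complexity. Section V shows that two simpler receivers fail, and Section VI concludes.

## II. Problem Statement

### A. Notation & Terminology

We write $[n]=\{1,\dots,n\}$. For a vector $\mathbf x$, the restriction to an index set $I$ is $\mathbf x_I$, and $\mathbf x_{-b}$ omits coordinate $b$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A document *beats* another if its score is larger, with ties resolved toward the smaller index. The *winner* of a set is the member that beats all the others.

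### B. System Model

A random query $\mathbf q=(q_1,\dots,q_L)$ has tokens in a finite vocabulary $\mathcal V$. Each of $n\ge2$ documents has a score $f_j(\mathbf q)$. As in [1], the ground truth $J$ is the winner for the intact query.

An *allocation rule* maps $\mathbf q$, possibly at random, to repetition counts $\mathbf r\in\mathbb Z_{\ge0}^L$ with $\sum_i r_i\le L/R$. The rule may depend on the query law but not on the corpus. The leave-one-out allocation of [1] is an example. Each copy is erased independently with probability $\epsilon\in(0,1)$, and $\mathcal E$ is the set of positions with no surviving copy. Throughout, $\delta=\epsilon^{1/R}$.

The receiver knows the scores, the query law, and the rule. It observes $Y=(\mathbf r,\mathcal E,\mathbf q_{\mathcal E^c})$ and outputs a list $\Lambda$ of at most $K\le n$ documents. The error probability is
$$P_e=\Pr(J\notin\Lambda),$$
averaged over the query and the channel. It is minimized by *posterior ranking*, which lists the $K$ documents with the largest values of $\Pr(J=j\mid Y)$.

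**Assumption 1 (Context width $w$).** There is a graph $G$ on $[L]$, of maximum degree at most $w-1$, such that
$$\Pr(\mathbf q=\mathbf x)=\prod_C\psi_C(\mathbf x_C),\qquad f_j(\mathbf x)=\sum_C f_{j,C}(\mathbf x_C).\tag{1}$$
Here $C$ ranges over the cliques of $G$, and the functions $\psi_C\ge0$ and $f_{j,C}$ are arbitrary.

The case $w=1$ means independent tokens and additive scores. No mixing condition is imposed for $w>1$. The minimax error is
$$P^\star=\sup_{L,\,\mathcal V,\,\text{law}}\ \inf_{\text{rule}}\ \sup_{\text{scores}}\ \inf_{\text{receiver}}P_e,$$
where the law and the scores jointly satisfy Assumption 1.

## III. Analysis

In this section, we relate Assumption 1 to the two retrieval settings of [1].

### A. TF-IDF-Based Retrieval

Suppose the tokens are i.i.d., for example from a Zipf law. Any score that is linear in the term counts $c_y$ then has width 1. This includes TF-IDF cosine similarity, since the query norm does not affect the ranking.

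The score used in [1] is instead
$$f_j(\mathbf q)=-\sum_{y:\,c_y\ge1}\zeta_y^2\Big(\frac{c_y}{L}-v_{j,y}\Big)^2,\qquad \zeta_y=\log\frac{n+1}{n_y+1}.\tag{2}$$
Here $v_{j,y}$ is the relative frequency of term $y$ in document $j$, and $n_y$ counts the documents containing $y$. The sum omits a stop list of fixed size. This score agrees with an additive one on queries with distinct tokens.

In the TF-IDF scheme of [1], each pair $(y,c_y/L)$ is sent $\lceil c_y/R\rceil$ times, and the query support is available as side information. Corollary 1 treats this scheme, including repeated terms.

### B. Embedding-Based Retrieval

Suppose the query is a Markov chain of order $h$. Suppose also that its embedding is a sum or mean of vectors, each depending on at most $h+1$ consecutive tokens. Cosine similarity ranks documents by the inner product of this embedding with their normalized embeddings. Hence Assumption 1 holds with $w=2h+1$. A full-attention encoder in general satisfies it only with $w=L$, so our bounds for such encoders depend on the query length.

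## IV. Theoretical Results

The analysis has three steps. We first treat a query made of independent blocks, one of which is erased. We then reduce the erasure channel to this block model. Finally, we prove the converse.

### A. Preliminaries

In the *block model*, $X_1,\dots,X_m$ are independent and finitely valued, and
$$f_j=\sum_{b=1}^m g_{j,b}(X_b).$$
Subtracting a sufficiently small multiple of $j$ from $f_j$ removes all ties without changing any winner. We write $P_b$ for probability conditional on $X_{-b}$.

Fix a set $S\subseteq[n]$ of size $\ell\ge2$, with winner $J_S$. Let $s_b$ maximize $P_b(J_S=s)$, and put $\beta_b=P_b(J_S\ne s_b)$. Both are functions of $X_{-b}$.

**Lemma 1 (Stability of the winner).** $\sum_b\mathbb E\beta_b\le\frac32\ell\sqrt m$.

*Proof.* See Appendix A. ∎

We next measure near ties on a quantile scale. Attach to each $X_b$ an independent uniform variable that the scores ignore, and use it to split atoms. For distinct $k,s\in[n]$, we can then write
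$$f_k-f_s=\Delta_b^{ks}+Q_b^{ks}(U_b^{ks}).\tag{3}$$
Here $\Delta_b^{ks}$ depends only on $X_{-b}$, and $Q_b^{ks}$ is the nondecreasing quantile function of $g_{k,b}(X_b)-g_{s,b}(X_b)$. The rank $U_b^{ks}$ depends only on the augmented $X_b$ and is uniform on $(0,1)$.

Let $\mathcal T=\{2^{-1},\dots,2^{-m}\}$. For $s=J_S$ and $k\in S\setminus\{s\}$, let $\tau_b^k$ be the largest $t\in\mathcal T$ such that
$$Q_b^{ks}(1-t)-Q_b^{ks}(t)>f_s-f_k,$$
and let $\tau_b^k=0$ if there is none. Put $\tau_b=\max_k\tau_b^k$. By (3) and monotonicity, for $t\in\mathcal T$ and $k\in S\setminus\{s\}$,
$$J_S=s,\quad \Delta_b^{ks}+Q_b^{ks}(1-t)>0,\quad U_b^{ks}\ge t\quad\Longrightarrow\quad\tau_b^k\ge t.\tag{4}$$

Call $\Sigma=(J_S,(\tau_b^k)_{k,b})$ the *state*. For given $s$ and $k$, the vector $(\tau_b^k)_b$ is determined by the position of $f_s-f_k$ among $m^2$ fixed numbers. The number $H$ of possible states therefore satisfies
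$$H\le\ell(m^2+1)^{\ell-1}\le(4m^2)^\ell,\qquad \ln H\le3\ell\sqrt m.\tag{5}$$
For a fixed state $\sigma$, we write $s(\sigma)$ and $\tau_b(\sigma)$ for the corresponding deterministic values.

**Lemma 2 (Near ties are rare).** $\sum_b\mathbb E\tau_b\le12\ell\sqrt m$.

*Proof.* See Appendix B. ∎

Now fix $b$ and $X_{-b}$, and put $a(j,s)=P_b(f_j>f_s)$. We say that $S$ *covers* a document $j\in[n]$ if either $\beta_b\ge1/3$, or
$$j\ne s_b\quad\text{and}\quad a(j,s_b)\le a_b:=\max_{k\in S\setminus\{s_b\}}a(k,s_b).$$
Note that $a_b\le\beta_b$.

**Lemma 3 (A random sample covers most documents).** If $S$ is a uniformly random $\ell$-subset of $[n]$, the expected number of uncovered documents is at most $2n/\ell$.

*Proof.* Let $|S^+|=\ell+1$. We claim that at most two elements $j\in S^+$ are uncovered by $S^+\setminus\{j\}$.

Suppose that $j_1,j_2,j_3$ all are. Each set $S^+\setminus\{j_i\}$ has a member that wins it with $P_b$-probability greater than $2/3$. For some value of $X_b$, all three of these members win their sets. The winner $s$ of $S^+$ at this value differs from at least two of the $j_i$, say $j_1$ and $j_2$. Hence $s$ is the most likely winner of both $S^+\setminus\{j_1\}$ and $S^+\setminus\{j_2\}$. Since $j_1$ is uncovered, $a(j_1,s)>a(j_2,s)$. Since $j_2$ is uncovered, the reverse inequality holds. This contradiction proves the claim.

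The expected number of uncovered documents outside $S$ is thus at most
$$2\binom n{\ell+1}\Big/\binom n\ell=\frac{2(n-\ell)}{\ell+1}\le\frac{2n}\ell-2.$$
Inside $S$, only $s_b$ can be uncovered. ∎

### B. List Stability

**Theorem 1 (List stability in the block model).** There are lists $\Lambda_b=\Lambda_b(X_{-b})$, each of size at most $K$, such that
$$\frac1m\sum_{b=1}^m\Pr(J\notin\Lambda_b)\le\frac{1080\,n}{K\sqrt m}.$$

*Proof.* For $K\le8$, apply Lemma 1 with $S=[n]$. Otherwise let $\ell=\lceil8n/K\rceil$, so that $8\le\ell\le\min\{n,9n/K\}$.

*The lists.* Put $p_b(j)=P_b(J=j)$. Include $j$ in $\Lambda_b$ if $p_b(j)>2/K$, or if a random $\ell$-subset fails to cover $j$ with probability greater than $1/2$. The first condition admits at most $K/2$ documents. By Lemma 3, the second admits at most $4n/\ell\le K/2$.

For each $S$, define
$$A_b=\{p_b(J)\le2/K\text{ and }S\text{ covers }J\}.$$
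Then $\Pr(J\notin\Lambda_b)\le2\,\mathbb E_S\Pr(A_b)$. It suffices to prove, for every fixed $S$, that
$$\sum_b\Pr(A_b)\le60\,\ell\sqrt m.\tag{6}$$

*A covered winner needs an extreme block.* Let $k^*$, a function of $X_{-b}$, attain the maximum $a_b$. Define
$$B_b=\{\beta_b\ge1/3\}\cup\{J_S\ne s_b\}\cup\{U_b^{k^*s_b}\le a_b\}.$$
These three events have probabilities at most $3\mathbb E\beta_b$, $\mathbb E\beta_b$, and $\mathbb E\beta_b$. Lemma 1 gives
$$\sum_b\Pr(B_b)\le7.5\,\ell\sqrt m.\tag{7}$$

Suppose $A_b\setminus B_b$ occurs, and write $s=s_b=J_S$. Then $J\ne s$ and $a(J,s)\le a_b$. By (3), any document $j$ beats $s$ exactly when $U_b^{js}$ lies in an upper interval of length $a(j,s)$. Since $J$ beats $s$, we have $U_b^{Js}\ge1-a_b$.

For $t\in\mathcal T$ with $t<a_b$, the same description gives $\Delta_b^{k^*s}+Q_b^{k^*s}(1-t)>0$. Also $U_b^{k^*s}>a_b>t$, so (4) yields $\tau_b\ge t$. As $a_b<1/3$, taking the largest such $t$, if one exists, shows that $a_b\le2\tau_b+2^{-m}$.

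Consequently, $A_b\setminus B_b$ implies $E_b^{J,\Sigma}$, where
$$E_b^{j,\sigma}=\big\{U_b^{j\,s(\sigma)}\ge1-2\tau_b(\sigma)-2^{-m}\big\}.$$
We take this event to be empty when $j=s(\sigma)$.

*Few blocks are extreme.* Put $N^{j,\sigma}=\sum_b\mathbf 1\{E_b^{j,\sigma}\}$ and $\mu(\sigma)=1+2\sum_b\tau_b(\sigma)$. For fixed $j$ and $\sigma$, the indicators are independent and their total mean is at most $\mu(\sigma)$. Hence $\mathbb E\exp(N^{j,\sigma})\le e^{2\mu(\sigma)}$. With $\lambda=\ln(Hm)$,
$$\Pr\big(N^{j,\sigma}>2\mu(\sigma)+\lambda\big)\le\frac1{Hm}.$$

Let $N_{-b}^{j,\sigma}$ omit the $b$th indicator. This count and $p_b(j)$ depend only on $X_{-b}$. Conditioning on $X_{-b}$ therefore gives
$$\begin{aligned}
\Pr\big(A_b,\ N^{J,\Sigma}>2\mu(\Sigma)+\lambda+1\big)
&\le\sum_{j,\sigma}\Pr\big(J=j,\ p_b(j)\le2/K,\ N_{-b}^{j,\sigma}>2\mu(\sigma)+\lambda\big)\\
&\le nH\cdot\frac2K\cdot\frac1{Hm}\le\frac{\ell}{4m}.
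\end{aligned}$$

At most $N^{J,\Sigma}$ of the events $A_b\setminus B_b$ occur. Combining this with (5), (7), and Lemma 2,
$$\begin{aligned}
\sum_b\Pr(A_b)&\le7.5\,\ell\sqrt m+\mathbb E[2\mu(\Sigma)+\lambda+1]+\ell/4\\
&\le58.5\,\ell\sqrt m+3+\ln m+\ell/4.
\end{aligned}$$
Since $\ell\ge8$, this proves (6). ∎

### C. Achievability

Peres [5] passes from independent noise to a single noisy block by partitioning the coordinates at random. With dependent tokens, the blocks must also be separated in $G$. We obtain such blocks from a multitype Widom–Rowlinson measure [11].

**Lemma 4 (Separated blocks).** Let $\mathcal E$ contain each position independently with probability $\delta\le1/(4mw)$. It can be coupled with sets $I_1,\dots,I_m$ and an index $b^*$ so that:

1. the sets are disjoint, and no edge of $G$ joins two different sets;
2. $b^*$ is uniform on $[m]$ and independent of $(I_1,\dots,I_m)$;
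3. $\mathcal E\subseteq I_{b^*}$.

*Proof.* Give each tuple satisfying the first property a probability proportional to $z^{\sum_b|I_b|}$, where $z=1/(mw)$. Let $Z(V)$ be the total weight of such $(m-1)$-tuples contained in a set $V$. Then $\Pr(I_1=A)$ is proportional to $z^{|A|}Z(V_A)$, where $V_A$ consists of the positions neither in nor adjacent to $A$.

Deleting one position from $V$ divides $Z(V)$ by at most $1+(m-1)z\le1+1/w$. Adding one position to $A$ deletes at most $w$ positions from $V_A$. Thus, given the membership of all other positions, the odds that a position lies in $I_1$ are at least $z/e$. Its conditional probability is at least $1/(emw+1)\ge\delta$.

Revealing positions one at a time now gives a coupling with $\mathcal E\subseteq I_1$. Apply a uniformly random cyclic shift to the labels, and let $b^*$ be the image of label 1. The law of the tuple is shift invariant, so the shifted tuple is independent of $b^*$. ∎

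**Theorem 2 (Upper bound for every corpus).** Suppose Assumption 1 holds and $1/R$ is an integer. Uniform repetition with posterior ranking satisfies
$$P_e\le3100\,\frac nK\sqrt{w\delta}.$$

*Proof.* We may assume $4w\delta\le1$. Put $m=\lfloor1/(4w\delta)\rfloor\ge1/(8w\delta)$. Under uniform repetition, $\mathcal E$ is independent of the query. The receiver samples $(I_1,\dots,I_m,b^*)$ given $\mathcal E$ from the coupling of Lemma 4.

Condition on the sets and on the tokens outside their union. Every clique meets at most one set. By (1), the blocks $X_b=\mathbf q_{I_b}$ are independent and the scores are additive over them. The index $b^*$ remains uniform and independent of the blocks.

The receiver knows the conditioning variables and $X_{-b^*}$, so it can output the list $\Lambda_{b^*}$ of Theorem 1. Its error is at most $1080\sqrt8\,(n/K)\sqrt{w\delta}$, and posterior ranking does at least as well. ∎

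**Corollary 1 (TF-proportional repetition).** Consider the TF-IDF scheme of Section III-A, with i.i.d. tokens, score (2), and any $R>0$. Suppose the side information contains the support and also the number of non-stop tokens. Then, for every corpus and query length, posterior ranking satisfies $P_e\le1530\,(n/K)\sqrt\delta$.

*Proof.* Put $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$. A count $c\ge1$ is lost with probability $\delta_c=\epsilon^{\lceil c/R\rceil}\le1/m$. Zero counts are known from the support, so set $\delta_0=0$.

The receiver marks every lost term. It marks each other non-stop term, of count $c$, with probability $(1/m-\delta_c)/(1-\delta_c)$. Given the counts, the marks are i.i.d. with probability $1/m$. Choose $b^*$ uniformly, give the marked terms color $b^*$, and color the other terms independently and uniformly with the remaining $m-1$ colors. The coloring, $b^*$, and the counts are then independent.

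The receiver knows all counts outside color $b^*$. By the side information, it also knows the total count of every color. Given the coloring and these totals, the color classes have independent multinomial count vectors, and (2) is additive over them. Theorem 1 applies. ∎

### D. Converse

**Theorem 3 (Lower bound for every allocation rule).** Fix $n\ge2K$, $w\ge1$, $\epsilon\in(0,1)$, and $R>0$. For every sufficiently large multiple $L$ of $w$, there is $\pi_0>0$ with the following property. Suppose the tokens are i.i.d. and no term has probability above $\pi_0$. Then, for every allocation rule, there are $n$ scores satisfying Assumption 1 for which every receiver has
$$P_e\ge\frac1{80}\min\Big\{1,\ \frac nK\sqrt{w\delta}\Big\}.$$
For $w=1$, the same bound holds with the TF-IDF scores (2) of an actual corpus.

*Proof.* See Appendix C. ∎

The hypothesis covers Zipf laws with exponent at most 1 over a large vocabulary. The theorem concerns the model of Section II-B, which has no support side information. We do not claim a converse for Corollary 1.

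Theorems 2 and 3 together give the main result.

**Corollary 2 (Minimax error and redundancy).** For $n\ge2K$ and integer $1/R$,
$$\frac1{80}\min\Big\{1,\frac nK\sqrt{w\delta}\Big\}\le P^\star\le\min\Big\{1,\ 3100\,\frac nK\sqrt{w\delta}\Big\}.$$
Let $0<\eta<1/80$ and $\rho=2\ln\frac{n}{K\eta}+\ln w$. The least integer budget $r^\star=1/R$ that gives $P^\star\le\eta$ satisfies
$$\frac{\rho-9}{\ln(1/\epsilon)}\le r^\star\le\Big\lceil\frac{\rho+17}{\ln(1/\epsilon)}\Big\rceil.$$

### E. Complexity

Posterior ranking can be approximated with an ordinary search engine. Draw $u$ independent completions of the query from its conditional law given $Y$. Run a Top-1 search for each, and return the $K$ most frequent answers.

Let $p$ be the posterior of $J$ and $\hat p$ the empirical distribution of the answers, with top-$K$ sets $\Lambda$ and $\hat\Lambda$. Then
$$p(\Lambda)-p(\hat\Lambda)\le(p-\hat p)(\Lambda)+\sqrt K\,\|\hat p-p\|_2.$$
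The first term on the right has mean zero, and $\mathbb E\|\hat p-p\|_2^2\le1/u$. The excess error is therefore at most $\sqrt{K/u}$, whatever $n$ and $L$ are. Completions can be sampled efficiently for independent tokens and for Markov chains of fixed order. We make no efficiency claim for general $G$.

## V. Examples

In this section, we show that the choice of receiver matters. The *zero-filling* receiver of [1] replaces each lost value $c_y/L$ in (2) by zero. The *single-completion* receiver samples the erased tokens once from their conditional law. We let each return the $K$ highest-scoring documents.

**Proposition 1 (Zero filling has an error floor).** For any $n>K$, $\epsilon$, and $R$, the zero-filling TF-IDF scheme has worst-case error at least $(1-\delta)/e$ over i.i.d. query models and corpora.

*Proof.* Use a large uniform vocabulary, reserve one term as filler, and call a fraction $1/L$ of the other terms rare. Document 1 contains each nonrare term equally often. The other documents are identical and contain each rare term equally often. Padding with filler makes these frequencies adjustable.

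Relative to a document lacking the term, let a surviving nonrare singleton add $x>0$ to document 1. Let a surviving rare singleton add $x'$ to each other document. An erased term adds a nonpositive amount. Choose the frequencies so that $(L-2)x<x'<(L-1)x$.

Suppose the query has distinct nonfiller tokens, exactly one of which is rare. Then $J=1$. If the rare token survives and some other token is erased, document 1 is ranked last. As the vocabulary and then $L$ grow, the probability of these events tends to $(1-\epsilon^{\lceil1/R\rceil})/e\ge(1-\delta)/e$. ∎

**Proposition 2 (One completion gains only a constant from a list).** Let $n\ge2K$ and let $1/R$ be an integer. Under uniform repetition, there is an instance of width 1 on which the single-completion receiver has $P_e\ge\frac1{40}\min\{1,n\sqrt\delta\}$.

*Proof.* Take uniform tokens in $\{\pm1\}$, and put $Z=L^{-1/2}\sum_iq_i$. Let $\theta_j=(j-K-1)\sqrt\delta+o(1)$, with a common shift chosen so that no $\theta_j$ is a possible value of $Z$. Set $f_j=\Gamma^j(Z-\theta_j)$. For sufficiently large $\Gamma$, document $j$ beats a document $k<j$ exactly when $Z>\theta_j$.

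If $j>K$ and $\theta_j<Z<\theta_j+\sqrt\delta$, then $J=j$. If the completed value also satisfies $Z'<Z-\sqrt\delta$, documents $1,\dots,K$ all beat $j$ at the receiver.

As $L\to\infty$, the pair $(Z,Z')$ converges to a Gaussian pair with $Z'=(1-\delta)Z+\sqrt{2\delta-\delta^2}\,Z''$, where $Z,Z''$ are independent standard normals. The limiting error is at least
$$\Phi(-1)\big[\Phi(n\sqrt\delta/2)-\tfrac12\big]>\tfrac1{40}\min\{1,n\sqrt\delta\}.\qquad∎$$

## VI. Conclusion

For repetition schemes with context width $w$, an integer budget, and $n\ge2K$, the minimax Top-$K$ error has order $\min\{1,(n/K)\sqrt{w\delta}\}$. Uniform repetition attains this order with posterior ranking, whereas zero filling has a worst-case error floor at every rate. These worst-case statements are compatible with the gains from importance-aware allocation that [1] observes on particular corpora. The constants are not optimized, so the bounds identify the scaling and are not numerical design rules.

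## Appendix A: Proof of Lemma 1

We follow Kane's method [6] of adding halfspaces one at a time, and average over their order.

Generate $X_b$ by choosing between two independent copies with a uniform sign $\xi_b$. Flipping $\xi_b$ resamples block $b$, and $\beta_b\le1-\sum_sP_b(J_S=s)^2$. Hence $\mathbb E\beta_b$ is at most the probability that this flip changes $J_S$.

Condition on the copies. Each $f_j$ is then affine in $\xi$. Let $\omega_b^{kj}\in\{-1,0,1\}$ be the sign of the coefficient of $\xi_b$ in $f_k-f_j$. The sum $W^{kj}=\sum_b\omega_b^{kj}\xi_b$ satisfies $\mathbb E(W^{kj})^4\le3m^2$.

Fix $j\in S$ and an ordering of $S$. Put $V_b(\xi)=0$ if $j$ wins. Otherwise put $V_b(\xi)=\omega_b^{kj}$, where $k$ is the first document that beats $j$. For an edge $(\xi^-,\xi^+)$ of the cube in direction $b$, we claim that
$$V_b(\xi^+)-V_b(\xi^-)\ge\mathbf 1\{j\text{ wins at exactly one endpoint}\}.$$
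This is clear if $j$ wins at both endpoints. Otherwise let $k$ be the first document that beats $j$ at some endpoint. If it does so at both, the two sides are zero. If it does so only at $\xi^+$, then $V_b(\xi^+)=1$. If it does so only at $\xi^-$, then $V_b(\xi^-)=-1$. The claim follows because $|V_b|\le1$ and $V_b=0$ wherever $j$ wins.

Thus $\mathbb E[\xi_bV_b]$ is at least the probability that $j$ wins before the flip and loses after it. Sum over $b$ and $j$, and average over orderings. If $\nu_j$ documents beat $j$, each is first with probability $1/\nu_j$. Therefore
$$\sum_b\mathbb E\beta_b\le\mathbb E\sum_{j\in S}\ \sum_{k\in S:\,f_k>f_j}\frac{W^{kj}}{\nu_j}.$$
The numbers $\nu_j$ are a permutation of $0,\dots,\ell-1$. By the Hölder and Jensen inequalities, the right side is at most
$$\Big(\sum_{\nu=1}^{\ell-1}\nu^{-1/3}\Big)^{3/4}\Big(3m^2\binom\ell2\Big)^{1/4}\le\Big(\frac32\ell^{2/3}\Big)^{3/4}\Big(\frac32\ell^2m^2\Big)^{1/4}=\frac32\ell\sqrt m.\qquad∎$$

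## Appendix B: Proof of Lemma 2

For a state $\sigma$, let $k_b(\sigma)$ be the smallest index $k$ with $\tau_b^k=\tau_b$. Define
$$F_b^\sigma=\big\{U_b^{k_b(\sigma)\,s(\sigma)}\le\tau_b(\sigma)\big\}.$$
For fixed $\sigma$, these events are independent and have probabilities $\tau_b(\sigma)$. Hence
$$\mathbb E\exp\Big(\sum_b\big[(1-e^{-1})\tau_b(\sigma)-\mathbf 1\{F_b^\sigma\}\big]\Big)\le1.$$
With $\Sigma$ in place of $\sigma$, the expectation is at most $H$. Jensen's inequality gives
$$(1-e^{-1})\sum_b\mathbb E\tau_b\le\ln H+\sum_b\Pr(F_b^\Sigma).\tag{8}$$

We show that $P_b(F_b^\Sigma)\le3\beta_b$. Fix $X_{-b}$, put $s=s_b$, and for $t\in\mathcal T$ define
$$\mathcal K_t=\{k\in S\setminus\{s\}:\ \Delta_b^{ks}+Q_b^{ks}(1-t)>0\}.$$
A member of $\mathcal K_t$ beats $s$ with $P_b$-probability at least $t$. Thus $\mathcal K_t$ is empty unless $t\le\beta_b$. When it is nonempty, let $k(t)$ be its smallest element. This index does not depend on $X_b$.

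Suppose $F_b^\Sigma$ occurs with $J_S=s$ and $\tau_b=t>0$, and write $k=k_b(\Sigma)$. Since $U_b^{ks}\le t$ and $\tau_b^k=t$,
$$\Delta_b^{ks}+Q_b^{ks}(1-t)\ge f_k-f_s+Q_b^{ks}(1-t)-Q_b^{ks}(t)>0.$$
So $k\in\mathcal K_t$, and $k(t)\le k$.

If $U_b^{k(t)s}>t$, then (4) gives $\tau_b^{k(t)}\ge t=\tau_b$. Minimality of $k$ forces $k=k(t)$, which contradicts $U_b^{ks}\le t$. Hence $U_b^{k(t)s}\le t$, an event of $P_b$-probability $t$. It follows that
$$P_b(F_b^\Sigma)\le P_b(J_S\ne s)+\sum_{t\in\mathcal T:\,t\le\beta_b}t\le3\beta_b.$$

By (5) and Lemma 1, the right side of (8) is at most $7.5\,\ell\sqrt m$. Since $7.5/(1-e^{-1})<12$, the lemma follows. ∎

## Appendix C: Proof of Theorem 3

Write $L=wD$, let $\pi$ be the largest term probability, and put
$$\gamma=\tfrac12\min\{1,w\delta\},\qquad h=\sqrt\gamma/K.$$
Below, $o(1)$ vanishes uniformly over allocation rules as first $\pi\to0$ and then $D\to\infty$.

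*A random corpus.* Independently of the transmission, choose uniform signs $\chi(y)\in\{\pm1\}$ for all terms, and a uniform partition of $[L]$ into $D$ groups of size $w$. Let $T$ count the groups in which the product of the signs $\chi(q_i)$ is $+1$. Put $Z=(2T-D)/\sqrt D$.

Divide $[-nh/2,nh/2]$ into $n$ intervals of length $h$. Let $\theta_1<\dots<\theta_n$ be their midpoints on the scale of $T$, shifted by a common amount less than 1 so that no integer is equidistant from two of them. Define
$$f_j(T)=2\theta_jT-\theta_j^2.$$
The winner is the document whose $\theta_j$ is nearest to $T$. Assumption 1 holds with the groups as cliques. It suffices to bound the average error of a receiver that knows $\chi$ and the partition.

*Many groups are damaged.* Given $\mathbf q$ and $\mathbf r$, the size $|\mathcal E|$ has variance at most $L$. By convexity, its mean is $\sum_i\epsilon^{r_i}\ge L\delta$. Given $\mathcal E$, each group avoids it with probability at most $(1-|\mathcal E|/L)^w$. Two such events have covariance $O(w^2/L)$, by comparison with sampling with replacement.

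Since $1-(1-\delta)^w>\gamma$, Chebyshev's inequality shows that, with probability $1-o(1)$, at least $D_0=\lfloor\gamma D\rfloor$ groups meet $\mathcal E$. Select $D_0$ of them by a fixed rule depending only on $\mathcal E$ and the partition. Write $T=T_1+T_2$, where $T_2$ is their contribution, and reveal $T_1$ to the receiver.

*The allocation does not reveal the erased signs.* We use the collision argument behind the leftover hash lemma [12]. The pair $(\mathbf r,\mathcal E)$ takes at most $A$ values, where $A$ depends only on $L$ and $R$. Let $\mathbf q'$ be a conditionally independent copy of $\mathbf q$ given $Y$. For any positions $i,i'$,
$$\Pr(i\in\mathcal E,\ q_i=q'_{i'})\le\sum_{(\mathbf r,E,\mathbf x):\,i\in E}\max_y\Pr\big(Y=(\mathbf r,E,\mathbf x),\ q_i=y\big)\le A\pi.$$
The last step holds because each summand is at most $\pi\Pr(\mathbf q_{E^c}=\mathbf x)$. Two tokens within one query coincide with probability at most $\pi$. Thus the probability of a repeated term among $(q_i,q'_i)_{i\in\mathcal E}$ tends to zero with $\pi$.

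For nonempty $I\subseteq\mathcal E$,
$$\mathbb E_\chi\Big(\mathbb E\Big[\prod_{i\in I}\chi(q_i)\,\Big|\,Y,\chi\Big]\Big)^2=\mathbb E\Big[\prod_{i\in I}\chi(q_i)\chi(q'_i)\,\Big|\,Y\Big]\le\Pr(\text{repeated term}\mid Y).$$
There are at most $2^L$ such sets. By Parseval's identity, the law of the erased signs given $(Y,\chi)$ has expected total variation distance $o(1)$ from uniform.

Up to total variation $o(1)$, the variable $T_2$ is therefore $\mathrm{Bin}(D_0,1/2)$ and independent of everything the receiver knows. Also, $\chi$ is independent of the query, $\mathcal E$, and the partition. So $T_1$ is $\mathrm{Bin}(D-D_0,1/2)$ when the tokens are distinct.

*The list error.* Write $Z=Z_1+Z_2$, where $Z_2=(2T_2-D_0)/\sqrt D$. The laws of $Z_1$ and $Z_2$ converge, uniformly over intervals, to $\mathcal N(0,1-\gamma)$ and $\mathcal N(0,\gamma)$.

Suppose $|Z_1|\le nh/2$, and choose $2K$ consecutive intervals that include the one containing $Z_1$. They lie within $2Kh=2\sqrt\gamma$ of $Z_1$. In the independent model above, each corresponding document therefore wins with conditional probability at least $\varphi(2)/K-o(1)$. Any list omits at least $K$ of them. Hence
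$$P_e\ge\varphi(2)\Pr(|Z_1|\le nh/2)-o(1)\ge\varphi(2)\varphi(1/2)\min\{1,nh\}-o(1).$$
We have $\min\{1,nh\}\ge2^{-1/2}\min\{1,(n/K)\sqrt{w\delta}\}$ and $\varphi(2)\varphi(1/2)/\sqrt2>1/80$. This proves the bound.

*Realization by TF-IDF documents.* Let $w=1$, and reserve one term as filler. With probability $1-o(1)$, the query has distinct tokens and contains neither the filler nor a stop word.

In document $j$, give every nonfiller term of sign $\pm1$ the relative frequency $\alpha_j^\pm$, and assign the remaining mass to the filler. With $\phi(\alpha)=2\alpha/L-\alpha^2$ and a small $\kappa>0$, take the solutions near zero of
$$\phi(\alpha_j^+)=\kappa\,[f_j(L)-f_1(L)],\qquad\phi(\alpha_j^-)=\kappa\,[f_j(0)-f_n(0)].$$
For large $L$, we have $0<\theta_1<\dots<\theta_n<L$. Thus $\alpha_1^+=\alpha_n^-=0$, and all other frequencies are positive. Every nonfiller term occurs in exactly $n-1$ documents and has the same IDF weight $\zeta>0$.

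On the queries just described, the score (2) equals
$$\zeta^2\big[\phi(\alpha_j^+)\,T+\phi(\alpha_j^-)(L-T)-1/L\big].$$
This is $\zeta^2\kappa Lf_j(T)$ plus a term independent of $j$. There are no ties at integer $T$, so the positive frequencies can be replaced by nearby rationals without changing any winner. The result is a corpus of finite documents with the required error. ∎
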